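# Two Critical Behaviours for the Resolution Complexity of Random Mixed SAT Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size Res of the shortest resolution refutation of a random formula on $N$ variables, with about $(1-\epsilon)N$ clauses of length 2 and $\Delta N$ clauses of length $K\ge3$, for fixed $\Delta$. This size limits every backtracking or clause-learning solver based on unit propagation, whatever its heuristic. It is known to fall from exponential to linear when $\epsilon$ changes sign. We show that it can do so in two different ways. For $K=3$, $0<\epsilon\le1/10$ and $\Delta$ above an absolute constant, the fall is continuous with critical exponent 3: for every $\eta>0$, with high probability, $\Omega(\epsilon^{3+\eta}N)\le\ln\mathrm{Res}\le\epsilon^3N+O(\ln N)$. Here $\epsilon$ may depend on $N$, and the lower bound holds for every $\Delta$. For $K\ge4$ the fall is discontinuous: with high probability Res stays above $e^{\Omega(N)}$ until the arrival of the single 2-clause that makes the 2-clauses unsatisfiable, and is then $O(N)$.

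## 1 Introduction

A complete algorithm for satisfiability must either find a solution or prove that none exists. Most complete solvers alternate two operations. A heuristic chooses a variable to branch on. Then unit propagation (UP) assigns every literal that has become the last hope of some clause. On random inputs the cost of this search is polynomial in some regions of the parameter space and exponential in others. We ask how one regime turns into the other.

The natural setting is a mixture of 2-clauses and longer clauses, such as random $2+p$-SAT [18], because the search turns a random $K$-SAT formula into such a mixture [10, 12]. UP becomes critical when the number $d$ of 2-clauses per variable reaches 1. Deroulers and Monasson [13] used methods of statistical physics to study a *single descent*, without backtracking, near this critical line. They found a window of width $N^{-1/3}$ and two universality classes for its probability of success, and they argued that the exponents do not depend on the heuristic.

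For *complete* search, the quantity that covers all heuristics at once is the size $\mathrm{Res}(F)$ of the shortest resolution refutation of the formula $F$. We set $\mathrm{Res}(F)=\infty$ if $F$ is satisfiable. Let $G(d)$ be a random 2-CNF of density $d$, and let $F_K(\Delta)$ be an independent random $K$-CNF of density $\Delta$. Achlioptas, Beame and Molloy [1] proved that, for fixed $d$ and $\Delta$, with high probability (w.h.p.)

$$
\mathrm{Res}\big(G(d)\wedge F_3(\Delta)\big)\ \begin{cases}\ge e^{\Omega(N)}&\text{if } d<1,\\ =O(N)&\text{if } d>1.\end{cases}\tag{1}
$$

This locates the transition. In the present paper we study its critical behaviour, which to our knowledge had not been determined.

**Theorem 1 (cubic class).** *Let $F=G(1-\epsilon)\wedge F_3(\Delta)$, where $\Delta>0$ is fixed and $\epsilon=\epsilon(N)\in(0,1]$.*

*(a) For every $\eta>0$ there is $\kappa=\kappa(\Delta,\eta)>0$ such that w.h.p.*
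$$\mathrm{Res}(F)\ge\exp\big(\kappa\,\epsilon^{3+\eta}N\big).$$

*(b) There is an absolute constant $\Delta_0$ with the following property. If $\Delta\ge\Delta_0$, $\epsilon\le1/10$ and $\epsilon^3N\to\infty$, then w.h.p. backtracking with UP and a polynomial-time branching heuristic refutes $F$ with a search tree of at most $2^{\epsilon^3N}$ leaves.*

For $\Delta\ge\Delta_0$, the growth rate $N^{-1}\ln\mathrm{Res}$ therefore vanishes as $\epsilon^{3+o(1)}$. The crossover passes through a whole family of stretched exponentials: w.h.p.

$$
\mathrm{Res}(F)=\exp\big(N^{1-3a+o(1)}\big)\qquad\text{for }\epsilon=N^{-a},\quad 0<a<\tfrac13 .\tag{2}
$$

By monotonicity, $\mathrm{Res}(F)$ is w.h.p. polynomial when $\epsilon\le(\ln N/N)^{1/3}$.

Longer clauses behave quite differently. Add the possible 2-clauses one at a time in uniformly random order. Let $G_j$ consist of the first $j$ of them, and let $T$ be the least $j$ for which $G_j$ is unsatisfiable.

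**Theorem 2 (discontinuous class).** *For fixed $K\ge4$ and $\Delta>0$ there is $\kappa>0$ such that w.h.p.*
$$
\mathrm{Res}\big(G_{T-1}\wedge F_K(\Delta)\big)\ge e^{\kappa N},\qquad \mathrm{Res}\big(G_{T}\wedge F_K(\Delta)\big)=O(N).
$$

When $\Delta>2^K\ln2$, the formula is w.h.p. unsatisfiable from the start. One clause then takes its complexity from $e^{\Theta(N)}$ to at most linear.

The main difficulty is Theorem 1(a). The usual route to bounds such as (1) is the size–width relation of Ben-Sasson and Wigderson [6]. The search tree of Theorem 1(b) gives a refutation whose clauses have $O(\epsilon^3N)$ literals. That relation can therefore give no more than $\exp(O(\epsilon^6N))$, and it gives nothing for $\epsilon\le N^{-1/6}$. Instead we delete literals from the 3-clauses, in an order fixed by the depths of the UP cascades they trigger. The resulting formula tolerates a random restriction of density $\epsilon^{o(1)}$, although it is only at distance $\epsilon$ from criticality.

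Section 2 gives definitions and background. Sections 3 and 4 develop tools common to both classes. Theorems 2 and 1 are proved in Sections 5 and 6 respectively. Section 7 interprets the exponents and lists what remains open.

## 2 Definitions and earlier results

### 2.1 Random mixed formulas

In $G(d)$, each of the $4\binom N2$ clauses on two distinct variables is present independently with probability $p=d/2N$. The formula $F_K(\Delta)$ consists of $\lfloor\Delta N\rfloor$ independent uniform clauses on $K$ distinct variables, called *long clauses*. The $K$ positions of a long clause are its *slots*. We apply to a slot any term defined for its literal.

In the proofs, all slots receive independent uniform literals. With probability bounded away from zero no long clause then repeats a variable, and conditioning on this event gives $F_K(\Delta)$. Statements that hold w.h.p. therefore transfer.

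We use the following consequence of the scaling-window theorem of Bollobás, Borgs, Chayes, Kim and Wilson [8]:

> $G(d)$ is w.h.p. satisfiable if $(d-1)N^{1/3}\to-\infty$, and w.h.p. unsatisfiable if $(d-1)N^{1/3}\to+\infty$.

Ravelomanana [20] has recently described the interior of this window. We do not need that description.

### 2.2 Complete search and resolution

A resolution refutation of $F$ is a sequence of clauses that ends with the empty clause $\square$. Each clause either belongs to $F$ or is obtained from two earlier ones by the rule $(A\vee v),(A'\vee\bar v)\vdash A\vee A'$. Its size is the number of clauses. Adding clauses to $F$, or deleting literals from its clauses, cannot increase $\mathrm{Res}(F)$.

A run of a backtracking or clause-learning solver, with any heuristic and any restart policy, yields a refutation of size polynomial in its running time [4]. A backtracking tree with $S$ leaves yields one of size $O(NS)$. An unsatisfiable 2-CNF has one of size $O(N)$, read off from a contradictory cycle of implications [3]. The size–width relation [6] reads as follows:

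> Suppose $F$ has $N$ variables and clauses of length at most $K$, and every refutation of $F$ contains a clause with at least $w\ge K$ literals. Then $\mathrm{Res}(F)\ge\exp(\Omega((w-K)^2/N))$.

### 2.3 The exponential-to-polynomial transition

Chvátal and Szemerédi [11] proved exponential lower bounds for random $K$-SAT. Result (1) shows that a fixed subcritical density of 2-clauses does not remove them. Related thresholds and dichotomies for other constraint problems are due to Molloy and Salavatipour [17] and to Chan and Molloy [9]. Bläsius et al. [7] treat formulas with heterogeneous variable frequencies. These works do not determine how the complexity vanishes at the critical line.

Several of our ingredients are classical:

- The use of a clause of intermediate complexity, and the elimination of wide clauses by a random restriction, follow [5, 6, 11].
- Our private slots play the role of the pure literals of [1].
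- Measuring a clause by what it blocks, rather than by its length, is in the spirit of Razborov's pseudo-width [21].
- The diagrams of Section 6 resemble the witness trees of Moser and Tardos [19].
- Branching on a variable whose two values both propagate far is the principle of look-ahead solvers [16].

## 3 A conflict framework for refutations

Let $G$ be a satisfiable 2-CNF. Each clause $a\vee b$ gives two arcs $\bar a\to b$ and $\bar b\to a$ between literals. Write $a\leadsto b$ if there is a directed path from $a$ to $b$, possibly of length zero. The set $\mathrm{Out}(a)=\{b:a\leadsto b\}$ is what UP deduces from $a$ in $G$.

A literal $a$ is *failed* if $a\leadsto\bar a$. Two non-failed literals $a,b$ *conflict* if $a\leadsto\bar b$. This relation is symmetric.

If $a$ is not failed, $\mathrm{Out}(a)$ contains no complementary pair. To *impose* $a$ on a solution of $G$, make all of $\mathrm{Out}(a)$ true and leave the other variables unchanged. The result is again a solution, since a clause containing the negation of a literal of $\mathrm{Out}(a)$ has its other literal in $\mathrm{Out}(a)$ [15]. A literal that was true remains true unless it conflicts with $a$.

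Now add long clauses. A *pruning* is a set of slots to be deleted from them, and the remaining slots are *present*. Fix a pruning and a set $H$ of long clauses.

- A present slot of $H$ is *private* in $H$ if it is not failed and conflicts with no other present slot of $H$.
- Two long clauses are *adjacent* if they have conflicting present slots. This defines when $H$ is *connected*.
- An arbitrary clause $D$ *blocks* a slot if that slot conflicts with the negation of some literal of $D$.

Let $\mu(D)$ be the least number of pruned long clauses that, together with $G$, imply $D$. Call the pruning *$m$-safe* if $\mu(\square)>m$. A subset of an $m$-safe pruning is $m$-safe.

**Lemma 3.**

*(i) If $1\le\mu(D)<\infty$ and $H$ attains $\mu(D)$, then $H$ is connected and $D$ blocks every private slot of $H$.*

*(ii) If the pruning is $m$-safe and $m\ge2$, every refutation of the unpruned formula contains a clause $D$ with $m/2<\mu(D)\le m$.*

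*Proof.* (i) Let $x$ be a private slot, in the clause $c$. By minimality, some assignment satisfies $G$, $\neg D$ and $H\setminus\{c\}$. After imposing $x$ it satisfies $G$ and $H$, hence $D$. So $D$ blocks $x$.

Suppose $H$ splits into nonempty parts $H_1,H_2$ with no adjacency between them. For $i=1,2$, take an assignment satisfying $G$, $\neg D$ and $H_i$. In each clause of $H_2$, choose a present slot that is true under the second assignment. These slots conflict neither with each other, nor with $\neg D$, nor with the present slots of $H_1$. Imposing them on the first assignment satisfies $G$, $\neg D$ and $H$, a contradiction.

(ii) Initial clauses have $\mu\le1$, and $\mu$ is subadditive under the resolution rule. Take the first clause with $\mu>m/2$. ∎

By (i), a pruning that is not $m$-safe has a *witness*. This is a nonempty connected set of at most $m$ pruned clauses, inconsistent with $G$ and without any private slot.

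## 4 Unit propagation near the critical line

### 4.1 Heights and sizes of cascades

A path or an out-tree of implications is *simple* if its literals lie on distinct variables. We use three quantities attached to $G=G(d)$.

- The *height* $h(a)$ is the length of the longest simple path from $a$.
- $n_L(a)$ is the largest number of vertices of a simple out-tree with root $a$ and depth less than $L$.
- $g_L$ is the number of literals $a_0$ that start a simple path $a_0\to\dots\to a_{k-1}$, with $k\le L$, followed by an arc $a_{k-1}\to\bar a_j$ for some $j<k-1$.

They control every subformula $G'\subseteq G$. First,

$$
\#\{b:\ b\text{ conflicts with }a\text{ in }G',\ \min(h(a),h(b))<L\}\le n_L(a).\tag{3}
$$

Indeed, if $a$ is not failed, a shortest path from $a$ to $\bar b$ is simple. Its mirror image is a simple path from $b$ to $\bar a$, so its length is less than $L$. Hence $\bar b$ lies in the breadth-first tree of $a$ cut at depth $L-1$, and this tree is simple.

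Second, at most $g_L$ literals of height less than $L$ are failed in $G'$. To see this, follow a shortest path from $a$ to $\bar a$ up to its first repeated variable.

We consider two settings. In the *subcritical* setting, $d=1-\epsilon$ and $L$ is any power of two. In the *critical* setting, $d=1+N^{-0.3}$, we put $\epsilon=0$, and $L$ is a power of two at most $N^{0.3}$. We write $\mathbb P_a$ and $\mathbb E_a$ for averages over a uniform literal $a$, with $G$ fixed.

**Lemma 4.** *Fix $\delta\in(0,1)$ and an integer $q\ge1$. There is $C=C(\delta,q)$ such that, in both settings, w.h.p. for all $L$,*

$$
\mathbb P_a[h(a)\ge L]\le CL^{\delta-1}e^{-\epsilon L/2},\quad \mathbb E_a\,n_L(a)\le CL^{1+\delta},\quad \mathbb E_a\,n_L(a)^q\le CL^{2q},\quad g_L\le L^2\ln^2N .
$$

The proof is in Appendix A.

### 4.2 Private slots of a random set of clauses

Fix $G$ satisfying Lemma 4 with $q\ge1/\delta$, and fix a satisfiable $G'\subseteq G$. In the next lemma, conflicts refer to $G'$ and no slot is deleted.

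**Lemma 5.** *Fix $s=\xi N\le N$ indices of long clauses, forming a set $H$, and a clause $D$ with at most $s$ literals. For every $L$, the probability that $D$ blocks all private slots of $H$ is at most $(C'\pi)^{Ks}$, where $C'=C'(K,\delta,q)$ and*

$$
\pi=L^{\delta-1}e^{-\epsilon L/2}+(\xi L^{1+\delta})^{1/2}+\xi^{1-\delta}L^2 .\tag{4}
$$

*Proof.* Call a slot heavy if its height is at least $L$, and light otherwise. On the event in question, choose a maximal matching of conflicting light slots. Every unmatched light slot is then failed, or conflicts with a heavy slot, a matched slot or a literal of $\neg D$. There are at most $3^{Ks}$ ways to declare the slots heavy, matched or unmatched. There are at most $(Ks)^j$ ways to pair $2j$ matched slots.

Reveal the heavy and matched slots first. Each heavy slot contributes a constant times the first term of (4). By (3), each pair has probability at most $\mathbb E_an_L(a)/2N$. Together with the factor $Ks$, this gives a constant times the square of the second term.

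Let $S$ consist of the revealed literals and those of $\neg D$, so that $|S|\le(K+1)s$. By (3) and Hölder's inequality, the number of light literals conflicting with a member of $S$ is at most

$$
\sum_{a\in S}n_L(a)\le|S|^{1-1/q}(2NCL^{2q})^{1/q}=O(N\xi^{1-\delta}L^2).
$$

The same bound holds for $g_L$, because $N\xi^{1-\delta}\ge N^\delta$. So each unmatched slot independently contributes at most a constant times the third term. ∎

## 5 The 4-SAT class (discontinuous class)

We prove Theorem 2. The upper bound holds because $G_T$ is an unsatisfiable 2-CNF. For the lower bound we may shorten every long clause to its first four slots, so assume $K=4$.

Generate the order of the 2-clauses from independent uniform arrival times. Then $G=G(1+N^{-0.3})$ is an initial segment of this order, and it is w.h.p. unsatisfiable. So w.h.p. the satisfiable formula $G'=G_{T-1}$ is contained in $G$. Both formulas are independent of the long clauses.

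Apply Lemma 5 with $\delta=1/100$, taking for $L$ the largest power of two not exceeding $\xi^{-0.3}$. All three terms of (4) are $O(\xi^{0.29})$. There are at most $(e\Delta/\xi)^s$ sets $H$ of size $s$, and at most $(20e/\xi)^{s/10}$ clauses $D$ with at most $s/10$ literals. The probability that some such $D$ blocks all private slots of some such $H$ is thus at most

$$
\big(C_1\,\xi^{\,4\times0.29-1.1}\big)^s=\big(C_1\,\xi^{0.06}\big)^s,\qquad C_1=C_1(\Delta).
$$

Choose $\xi_0\in(0,1)$ with $C_1\xi_0^{0.06}\le1/2$, and put $m=\xi_0N$. The sum of these probabilities over $1\le s\le m$ tends to zero, by dominated convergence.

Taking $D=\square$ shows that w.h.p. there is no witness, so the empty pruning is $m$-safe. By Lemma 3, every refutation contains a clause $D$ that blocks all private slots of a set $H$ with $m/2<|H|\le m$. This clause must have more than $m/20$ literals. The size–width relation gives $\mathrm{Res}\ge e^{\kappa N}$. ∎

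## 6 The 3-SAT class (cubic class)

From now on, $K=3$ and $G=G(1-\epsilon)$.

### 6.1 The upper bound: a look-ahead heuristic

**Lemma 6.** *There is an absolute constant $\kappa_0\in(0,1]$ such that, if $\epsilon\le1/10$ and $\epsilon^3N\to\infty$, a polynomial-time procedure w.h.p. finds $k=\lfloor\kappa_0\epsilon^3N\rfloor$ variables with the following property. Under each of their $2^k$ assignments, at least $k\epsilon^{-2}$ literals on distinct variables are reachable in $G$ from the assigned literals.*

*Proof.* We explore $G$ while keeping track of the variables already touched. To *expand* a literal $a$ on a touched variable, choose $N'=\lceil(1-\epsilon)N\rceil$ untouched variables. For each such variable $v$, test the arcs $a\to v$ and $a\to\bar v$. If at least one is present, make one endpoint a child of $a$ and declare $v$ touched.

No literal will be expanded twice, so no clause is tested twice. As long as $N'$ untouched variables remain, we therefore grow independent Galton–Watson trees with offspring law $\mathrm{Bin}(N',2p-p^2)$. The offspring mean $\nu$ lies in $[1-3\epsilon,1-\epsilon]$ and the variance is at most 1. The size $Y$ of such a tree satisfies $\mathbb EY\le\epsilon^{-1}$ and $\mathbb EY^2=O(\epsilon^{-3})$.

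Let $\ell=\lceil1/\epsilon\rceil$. Call a vertex *rich* if its subtree has at least $\ell^2$ vertices, and let $P=\mathbb P[Y\ge\ell^2]$. Markov's inequality gives $P\le\epsilon$. The total-progeny formula [14] states that

$$\mathbb P[Y=j]=j^{-1}\,\mathbb P\big[\mathrm{Bin}(jN',2p-p^2)=j-1\big].$$

For $\ell^2\le j\le2\ell^2$ we have $|j-1-j\nu|=O(\sqrt j)$, so this is $\Omega(j^{-3/2})$ by Stirling's formula. Hence $P=\Omega(\epsilon)$.

A *trial* has two stages.

1. Grow the tree of a literal $a_0$ on a new variable. The number of rich vertices at depth $\ell$ has mean $\nu^\ell P=\Omega(\epsilon)$ and second moment at most $P+(1+\ell)P^2=O(\epsilon)$. So such a vertex exists with probability $\Omega(\epsilon)$, and this probability is at most $\epsilon$.
2. If one exists, let $a_0\to\dots\to a_\ell$ be the path to it, and grow the trees of $\bar a_0,\dots,\bar a_{\ell-1}$. The trial succeeds if one of these roots is rich. This has conditional probability $1-(1-P)^\ell=\Omega(1)$.

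After a success, each of $a_\ell$ and $\bar a_\ell$ implies $\ell^2$ literals on distinct variables, all touched during this trial.

The number of variables touched by a trial has mean at most $3/\epsilon$ and second moment $O(\epsilon^{-3})$. Perform $\lfloor\epsilon^2N/6\rfloor$ trials, coupled with independent trials on Galton–Watson trees. Their total consumption has mean at most $\epsilon N/2$ and variance $O(N/\epsilon)=o((\epsilon N)^2)$. So w.h.p. enough untouched variables always remain. The number of successes is binomial with mean $\Omega(\epsilon^3N)$, which proves the lemma. ∎

*Proof of Theorem 1(b).* Branch on the variables of Lemma 6. Each of their assignments implies at least $\kappa_0\epsilon N/2$ literals. The 3-clauses are independent of $G$, and each consists of negations of these literals with probability at least $(\kappa_0\epsilon/4)^3$. The probability that UP finds no contradiction for some assignment is therefore at most

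$$2^{\epsilon^3N}\exp\big(-\lfloor\Delta N\rfloor(\kappa_0\epsilon/4)^3\big).$$

This tends to zero when $\Delta\ge\Delta_0:=(4/\kappa_0)^3$. ∎

### 6.2 The lower bound: choice of scales

Fix $\Delta$ and $\eta\in(0,1]$. We shall show that w.h.p. $\ln\mathrm{Res}\ge\epsilon^{3+2\eta}N$, provided that

$$\epsilon\le\epsilon_0(\Delta,\eta)\qquad\text{and}\qquad\epsilon^{3+2\eta}N\ge1.$$

This implies Theorem 1(a). Larger values of $\epsilon$ follow by monotonicity, and for smaller values the claim is trivial. Throughout, $\epsilon_0$ is small enough and $N$ is large enough for the stated inequalities.

Set

$$
\theta=\frac\eta{10},\quad\delta=\frac{\theta^2}{100},\quad\Lambda=\epsilon^{-2\delta},\quad R=\Lambda^4,\quad\phi=\epsilon^{3\theta},
$$
$$
m=\epsilon^{3+\eta}N,\quad M=\lceil\Lambda^3m\rceil,\quad\sigma=(2M/N)^{1/2}.
$$

Let $L_*$ be the least power of two that is at least $\Lambda/\epsilon$. Let $J=O(\ln(1/\epsilon))$ be the number of powers of two up to $L_*$. Comparing powers of $\epsilon$ gives

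$$
\phi L_*^\theta\le R^{-3-9/\theta},\qquad\sigma L_*^{3/2}\le R^{-2},\qquad m/\Lambda\ge N^{\eta/6}.\tag{5}
$$

We condition on $G$ being satisfiable and satisfying Lemma 4 with $q=\lceil11/\delta\rceil$. From now on, *safe* means $m$-safe.

**The empty pruning is w.h.p. safe.** Put $\zeta=\eta/24$. For $s=\xi N\le m$ we have $\epsilon\ge\xi^{1/3-2\zeta}$. Apply Lemma 5 with $D=\square$, taking for $L$ the largest power of two not exceeding $\xi^{\zeta-1/3}$. Then $\epsilon L\ge\xi^{-\zeta}/2$, and $\pi=O(\xi^{1/3+\zeta/3})$. A witness of size $s$ therefore exists with probability at most $(C_2\xi^\zeta)^s$, where $C_2=C_2(\Delta,\eta)$. The sum over $s\le m$ tends to zero.

**Atypical literals are negligible.** Call $a$ *regular* if $h(a)<L_*$ and $n_L(a)\le\Lambda L^2$ for every power of two $L\le L_*$. By Lemma 4, the fraction of irregular literals is at most $Ce^{-\Lambda/2}+CJ\Lambda^{-q}\le\epsilon^{20}$.

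Call a literal *spoiled* if it is irregular or conflicts with an irregular literal. By (3) and the Cauchy–Schwarz inequality, the fraction of spoiled literals is at most

$$\epsilon^{20}+\big(\epsilon^{20}\,\mathbb E_an_{L_*}(a)^2\big)^{1/2}\le\epsilon^7.$$

By Chernoff's bound, w.h.p. at most $m/\Lambda$ slots are spoiled.

**Scales.** The *scale* of a literal is the least power of two exceeding its height, capped at $L_*$. Put $B(L)=\sigma L^{3/2}$, which is at most 1 for $L\le L_*$. Lemma 4 and (3) give the following bounds for a uniform literal $b$.

- **(S1)** It has scale $L$ with probability at most $\Lambda/L$.
- **(S2)** Let $a$ be a given regular literal of scale $L'$. The probability that $b$ is regular, has scale $L$ and conflicts with $a$ is at most $\Lambda\min(L,L')^2/2N$.
- **(S3)** The probability that $b$ is regular, failed and of scale $L$ is at most $L^2\ln^2N/2N\le(\Lambda/L)B(L)$.

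### 6.3 The pruning rule

Number the slots of a long clause $c$ so that their scales satisfy $L_1\le L_2\le L_3$, breaking ties by position. Put $r_1=L_2/L_1$ and $r_2=L_3/L_2$. We attach to $c$ a set $P_c$ of preferred slots and a time $t_c$:

$$
\begin{array}{lll}
\text{type I, if } r_2\ge R\,r_1^{1-\theta}: & P_c=\{1,2\}, & t_c=0;\\[1mm]
\text{type II, otherwise:} & P_c=\{1\}, & t_c=R/(r_1^2\,r_2\,L_1^\theta).
\end{array}\tag{6}
$$

Starting from the empty pruning, we proceed in two phases.

**Phase 1.** Visit the clauses with $t_c\le\phi$ in nondecreasing order of $t_c$. At the clause $c$, let $X_c$ be the current pruning together with the slots of $c$ outside $P_c$. If $X_c$ is safe, adopt it. Otherwise *refuse* it, and record a witness $H_c$ for $X_c$. This witness contains $c$, because the current pruning is safe.

**Phase 2.** *Tag* each slot independently with probability $\phi$. Visit all long clauses in a fixed order. At each clause, delete its tagged slots if the resulting pruning is safe.

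The final pruning $X^*$ is safe. Phase 2 is the random restriction that will eliminate wide clauses. Phase 1 prevents it from creating too many 2-clauses between literals of large scale. The next statement expresses that this works.

**Proposition 7.** *W.h.p., over the formula and the tags, the following holds under $X^*$. Every connected set $H$ with $m/2\le|H|\le4\Lambda m$ has more than $|H|/\Lambda$ private slots.*

We first deduce the theorem, and then prove the proposition in Sections 6.5 and 6.6.

### 6.4 The bound on the size of refutations

Call a present slot *available* if deleting all other slots of its clause leaves the pruning safe. A slot available under $X^*$ was available at every earlier stage. Put $w=m/2\Lambda$. Call a clause $D$ *wide* if it blocks at least $w$ slots that are available under $X^*$. In this subsection $\mu$ refers to $X^*$.

**Wide clauses are eliminated.** Fix the formula and a clause $D$. Reveal the tags of each long clause only when Phase 2 visits it. Call a visit an *opportunity* if the visited clause has a currently available slot $x$ blocked by $D$.

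At each opportunity, with conditional probability at least $\phi^2(1-\phi)\ge\phi^2/2$, exactly the two other slots are tagged. The clause is then pruned to the unit clause $x$, which implies $D$ in the presence of $G$. So $\mu(D)\le1$. A wide clause has had at least $w/3$ opportunities. Therefore

$$
\mathbb P_{\rm tags}\big[D\text{ is wide and }\mu(D)>1\big]\le e^{-\phi^2w/6}.\tag{7}
$$

W.h.p. the formula is such that the conclusion of Proposition 7 has probability at least $1/2$ over the tags. Suppose that such a formula has a refutation of size less than $\frac12e^{\phi^2w/6}$. By (7), we can fix the tags so that this conclusion holds and every wide clause of the refutation has $\mu\le1$.

**A clause of intermediate complexity cannot avoid being wide.** Lemma 3 provides a clause $D$ of the refutation and a connected set $H$ with $m/2<|H|=\mu(D)\le m$, such that $D$ blocks all private slots of $H$. By the choice of tags, $D$ is not wide. So fewer than $w$ of these private slots are available.

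For each unavailable private slot $x$, deleting the other slots of its clause produces a witness $H_x$, which contains that clause. Under $X^*$ the set $H_x$ is still connected, and only the slots that share a clause with $x$ can be private in it; $x$ itself is not.

Add the sets $H_x$ to $H$ one at a time. Stop when all have been added, or as soon as the size exceeds $3\Lambda m$. The resulting set $H^+$ is connected, and $m/2\le|H^+|\le4\Lambda m$. Each of its private slots is a private slot $x$ of $H$ for which no $H_x$ was added. Their number is less than $w$ in the first case, and at most $3m$ in the second. In both cases it is at most $|H^+|/\Lambda$, contrary to Proposition 7.

We conclude that w.h.p.

$$
\ln\mathrm{Res}\ \ge\ \frac{\phi^2m}{12\Lambda}-\ln2\ \ge\ \epsilon^{3+2\eta}N,
$$

which proves Theorem 1(a). ∎

### 6.5 From sets with few private slots to diagrams

Let $\mathcal T$ consist of $\phi$ and of all values in $[0,\phi]$ that $t_c$ can take. Then $|\mathcal T|\le J^3+1\le\Lambda$.

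A *diagram* of size $s$ is a rooted forest whose nodes are $s$ distinct long clauses, with the following additional data. Each node $c$ has an *entry* slot $y$ and a time $u\in\mathcal T$. Roots have time $\phi$. A slot $z\ne y$ of $c$ is *free* if

$$t_c\le u,\qquad y\in P_c,\qquad z\notin P_c .$$

Otherwise it is *bound*, and it carries the time

$$
u_z=\begin{cases}\min(u,t_c)&\text{if }y\notin P_c\text{ and }z\in P_c,\\ u&\text{otherwise.}\end{cases}\tag{8}
$$

A slot may *point* to another slot of the diagram. This requires that both are regular and that they conflict. Every bound slot $z$ is declared to be of one of five kinds.

- *Parent:* it carries one child node, of time $u_z$, whose entry slot points to $z$. All non-root nodes arise in this way.
- *Closed:* it points to some other slot.
- *Failed:* it is failed and regular.
- *Tagged:* it is tagged and $u_z=\phi$.
- *Exceptional:* nothing is required.

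The entry slot of a root either points to some other slot or is declared exceptional. There are no other pointers. Finally, every directed cycle of pointers must contain at least two closed slots.

**Lemma 8.** *Suppose that the empty pruning is safe, that at most $m/\Lambda$ slots are spoiled, and that some set $H$ violates the conclusion of Proposition 7. Then there is a diagram of some size $s\in[m/2,M]$ with at most $5s/\Lambda$ exceptional slots.*

*Proof.* A *context* is a triple consisting of a set of clauses, a pruning and a time. It is either the top context $(H,X^*,\phi)$, or $(H_c,X_c,t_c)$ for a clause $c$ refused in Phase 1.

We discover nodes by depth-first search, maintaining the following invariant. Each node has a context $(H',X',u)$, where $u$ is its time. The node belongs to $H'$, and its entry slot is present under $X'$. The first root is any clause of $H$, in the top context, with any present slot as an exceptional entry.

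*The context of a bound slot.* Let $z$ be a bound slot of a node $c$ with entry $y$ and context $(H',X',u)$.

Suppose $u_z<u$. Then $t_c<u$, so $c$ was visited in Phase 1 before $X'$ was formed. Its slot $y\notin P_c$ is still present, so $c$ was refused. Give $z$ the context $(H_c,X_c,t_c)$. It is present there, because $z\in P_c$.

Suppose $u_z=u$. Give $z$ the context of $c$. If $z$ is absent there, the cause cannot be the Phase 1 operation on $c$. That would imply $t_c\le u$, $z\notin P_c$ and $y\in P_c$, making $z$ free. So an absent $z$ was deleted in Phase 2, and the context is the top one. In that case declare $z$ tagged.

*Treating a present bound slot.* Declare $z$ exceptional if it is spoiled or is private in its context. The latter can happen only in the top context. Otherwise, if $z$ is failed, declare it so. In the remaining case, $z$ conflicts with a present slot $y'$ of its context, and both slots are regular. If the clause of $y'$ has already been discovered, make $z$ closed and let it point to $y'$. If not, make that clause the child of $z$, with entry $y'$ and with the context of $z$.

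*New roots.* When a tree is complete and part of $H$ is undiscovered, use the connectedness of $H$. Choose an undiscovered clause of $H$ with a slot $y$, present under $X^*$, that conflicts with a slot of a discovered clause. Make it a root in the top context, with entry $y$. Let $y$ point to that slot, unless $y$ is spoiled, in which case it is exceptional.

*Stopping.* Stop when all trees are complete and $H$ is exhausted, or as soon as $M$ nodes have been discovered. In both cases $|H|\le s\le M$. In the second case, declare all untreated bound slots exceptional.

These untreated slots lie on the current branch. Along a branch the context changes only when the time strictly decreases. So the branch has at most $|H|+|\mathcal T|m\le5\Lambda m$ nodes, and there are at most $10\Lambda m\le s/\Lambda$ untreated slots. The total number of exceptional slots is at most

$$|H|/\Lambda+m/\Lambda+1+s/\Lambda\le5s/\Lambda .$$

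*Cycles.* Entry slots point into clauses discovered earlier, so every cycle contains a closed slot $z$. Suppose it contains only one. The pointer of $z$ leads into a clause discovered before $z$ was treated. The cycle would therefore return to $z$ from the entry slot of a clause also discovered before then. But an entry slot pointing to a closed slot belongs to the root of a later tree. This is a contradiction. ∎

### 6.6 Summing the diagrams

The sum over diagrams is controlled by the function

$$f(L,u)=uL^\theta+\sigma L^{3/2}.$$

For $\lambda\ge1$ we have

$$\lambda^\theta f(L,u)\le f(\lambda L,u)\le\lambda^{3/2}f(L,u).\tag{9}$$

By (5), $f(L,u)\le1/R$ whenever $L\le L_*$ and $u\le\phi$. Rule (6) was chosen to make the following inequality hold.

**Lemma 9.** *Consider a node of time $u$, with entry $y$ and other slots $z,z'$, of scales $L_y,L_z,L_{z'}$. Put $\psi_z=1$ if $z$ is free, and $\psi_z=f(L_z,u_z)$ if it is bound. Define $\psi_{z'}$ likewise. Then*

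$$W:=\frac{L_y^2}{L_zL_{z'}}\,\psi_z\psi_{z'}\le\frac2R\,f(L_y,u).$$

*Proof.* Write $f_i=f(L_i,u)$. For $y=1,2,3$, the prefactor equals $1/(r_1^2r_2)$, $r_1/r_2$ and $r_1r_2^2$ respectively. We use (9) throughout.

For type I we have $t_c=0$ and $r_2\ge Rr_1^{1-\theta}$.

- If $y=1$, then $W=f_2/(r_1^2r_2)\le f_1/r_2\le f_1/R$.
- If $y=2$, then $W=r_1f_1/r_2\le r_1^{1-\theta}f_2/r_2\le f_2/R$.
- If $y=3$, both other slots have time 0. Then $W=\sigma^2L_3^2(L_1L_2)^{1/2}\le B(L_3)^2\le f_3/R$.

For type II we have $r_2<Rr_1^{1-\theta}$.

- If $y=1$ and $t_c\le u$, then $W=1/(r_1^2r_2)=t_cL_1^\theta/R\le f_1/R$.
- If $y=1$ and $t_c>u$, then $W=f_2f_3/(r_1^2r_2)\le f_1f_3\le f_1/R$.
- If $y\in\{2,3\}$, slot 1 has time $u_1=\min(u,t_c)$ and the remaining slot has time $u$. In both cases $W\le r_1r_2^2\,f(L_1,u_1)\,f_y$.

It remains to bound the two terms of $r_1r_2^2f(L_1,u_1)$ by $1/R$ each. By (5),

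$$r_1r_2^2\,\sigma L_1^{3/2}=B(L_3)(r_2/r_1)^{1/2}\le1/R.$$

If $r_1\ge R^{3/\theta}$, then $u_1\le t_c$ gives

$$r_1r_2^2\,u_1L_1^\theta\le Rr_2/r_1\le R^2r_1^{-\theta}\le1/R.$$

If $r_1<R^{3/\theta}$, then $r_1r_2^2\le R^{2+9/\theta}$. The same bound then follows from $u_1\le\phi$ and (5). ∎

**Lemma 10.** *For $m/2\le s\le M$, a diagram of size $s$ with at most $5s/\Lambda$ exceptional slots exists with probability at most $e^{-s}$.*

*Proof.* **Breaking cycles.** Each slot has at most one pointer, so the cycles are disjoint. In each cycle, erase the pointer of a closed slot of largest scale, and give that slot a sixth kind, *paired*. The pointers are now acyclic. Since each cycle had two closed slots, the paired slots inject into closed slots of no larger scale.

**The probability of given data.** Specify the forest, the clause indices, the entries, all scales and kinds, and the pointers. These data determine the times. Reveal the literals so that every slot comes after its target. By (S1)–(S3), the probability that the data are realised is at most a product over slots. A slot of scale $L$ contributes:

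| Slot | Factor |
|---|---|
| pointing to a slot of scale $L'$ | $\Lambda\min(L,L')^2/2N$ |
| of failed kind | $(\Lambda/L)\,B(L)$ |
| of tagged kind | $(\Lambda/L)\,\phi$ |
| any other | $\Lambda/L$ |

Summing over the at most $3s$ targets of a closed slot gives at most $3s\Lambda L^2/2N\le(\Lambda/L)B(L)^2$. The function $B$ is increasing and at most 1. By the injection above, we still have an upper bound if every closed slot and every paired slot is given the factor $(\Lambda/L)B(L)$.

**Weights.** Put $\rho=m/2N$, so that $\rho\le B(L)$ and $2N\rho\le2s$. Define the weight of a forest as the product of the above factors, multiplied by $e^3$ for each node and by $\rho$ for each exceptional slot. In summing weights, we drop all constraints that link different nodes other than those of the tree structure.

Let $Z(L,u)$ be the total weight of the subtrees that can hang from a parent slot of scale $L$ and time $u$. We claim that

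$$Z(L,u)\le f(L,u).\tag{10}$$

We use induction on the maximal depth allowed. Summed over its kinds, a bound slot of scale $L$ and time $u$ has weight at most

$$\frac\Lambda L\big(Z(L,u)+4B(L)+\phi\,\mathbf 1_{u=\phi}\big)\le\frac{5\Lambda}L\,f(L,u).$$

Here $4B(L)$ accounts for the closed, paired, failed and exceptional kinds. The top node of a subtree has at most $\Delta N$ possible indices, three possible entries and $J^3$ possible triples of scales. Hence

$$
Z(L,u)\le e^3\Delta N\sum_{\text{entry, scales}}\frac{\Lambda\min(L,L_y)^2}{2N}\cdot\frac{25\Lambda^2\,\psi_z\psi_{z'}}{L_zL_{z'}} .
$$

By (9), $\min(1,L/L_y)^2f(L_y,u)\le f(L,u)$. Lemma 9 now gives

$$Z(L,u)\le75e^3\Delta J^3\Lambda^3R^{-1}f(L,u)\le f(L,u),$$

which proves (10).

**Summing over roots.** The entry slot of a root has total weight at most

$$\frac{3s\Lambda L_y^2}{2N}+\frac{\rho\Lambda}{L_y}\le5s\cdot\frac{\Lambda L_y^2}{2N}.$$

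So all rooted trees together weigh at most $5sZ(L_*,\phi)\le5s/R\le s$. A forest is an unordered set of distinct trees, so all forests together weigh at most $\sum_js^j/j!=e^s$.

Removing the artificial factors, the required probability is at most $e^{s}e^{-3s}\rho^{-5s/\Lambda}$. This is at most $e^{-s}$, because $\ln(1/\rho)=O(\ln(1/\epsilon))\le\Lambda/5$. ∎

Since $m\to\infty$, the sum of $e^{-s}$ over $s\ge m/2$ tends to zero. Lemmas 8 and 10 therefore prove Proposition 7, and the proof of Theorem 1 is complete.

## 7 Discussion and perspectives

### 7.1 Interpretation in terms of percolation

The following picture is only heuristic, but it explains both theorems. Near the critical line, a fraction of order $1/L$ of the literals have height at least $L$, up to a cut-off $L\approx1/\epsilon$. Their cascades have size about $L^2$. They therefore act like $N/L^3$ collective variables, on which about $\Delta N/L^K$ long clauses bear. The effective ratio of clauses to variables at scale $L$ is thus

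$$\Delta\,L^{3-K}.$$

For $K=3$ this ratio does not depend on the scale. When $\Delta$ is large, every scale carries an unsatisfiable problem, and the smallest of these has $\epsilon^3N$ variables. For $K\ge4$ the ratio tends to zero, so large cascades expose no small unsatisfiable problem. They become useful only when the 2-clauses contradict each other.

### 7.2 Which features are universal?

The lower bounds hold for all of resolution. In the cubic class, neither clause learning nor restarts can therefore improve on the exponent 3 reached by a simple look-ahead rule. The window exponent $1/3$ in (2) agrees with those of 2-SAT [8] and of a single descent [13].

Both parts of Theorem 1 survive the addition of a linear number of random clauses of length greater than 3. For (a), shorten them to length 3, and for (b), ignore them. We make no claim about algorithms that reason outside resolution.

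### 7.3 Open questions

Two gaps remain. The first is the factor $\epsilon^{\eta}$ between the two bounds of Theorem 1. We do not know whether $\ln\mathrm{Res}/(\epsilon^3N)$ stays bounded away from zero.

The second is that $\Delta_0$ has not been optimised, and below it we have only the lower bound. For $\Delta\le2/3$ and fixed $\epsilon>0$, the mixture of 2- and 3-clauses is w.h.p. satisfiable [2]. Add enough 4-clauses to make the formula unsatisfiable. It is then in the discontinuous class when there are no 3-clauses, and in the cubic class when their density is at least $\Delta_0$. It is natural to ask whether the change of class occurs exactly at the tricritical point of random $2+p$-SAT.

## Appendix A: Proof of Lemma 4

We first bound expectations over $G$. In both settings $d^j\le e$ for $0\le j\le L$.

**Heights.** Let $\pi_k$ be the probability that a given literal $a$ starts a simple path of length $k$. Reveal the arcs out of $a$. For each endpoint $b$, consider the event that $b$ starts a simple path of length $k-1$ avoiding the variable of $a$. These events are increasing, are independent of the revealed arcs, and have probability at most $\pi_{k-1}$. Harris's inequality, that decreasing events of a product measure are positively correlated, gives

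$$1-\pi_k\ge(1-p\,\pi_{k-1})^{2N}.$$

Put $y=d\pi_{k-1}$, which is at most $1.1$ for large $N$. Expanding to third order gives $\pi_k\le y(1-y/4)$, and so $1/\pi_k\ge1/(d\pi_{k-1})+1/4$. Starting from $\pi_0=1$ and using the inequality of arithmetic and geometric means,

$$\frac1{\pi_L}\ge\frac14\sum_{j=0}^Ld^{-j}\ge\frac L4\,d^{-L/2}.$$

Hence $\pi_L=O(L^{-1}e^{-\epsilon L/2})$.

**Sizes.** The quantity $n_L(a)^q$ counts the $q$-tuples of vertices of a largest simple tree. Each tuple spans, together with the root, a simple subtree built from $q$ successive paths of fewer than $L$ new arcs each. Every path after the first starts at one of at most $qL$ earlier vertices. Every new arc has at most $2N$ possible endpoints and probability $p$, and distinct arcs of a simple tree come from distinct clauses. Therefore

$$\mathbb E\,n_L(a)^q\le(eL)^q(qL)^{q-1}=O(L^{2q-1}).$$

This also applies with $q=1$.

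**Failed literals.** Counting a path and its closing arc, which comes from a further clause, gives

$$\mathbb E\,g_L\le2N\sum_{k\le L}d^{k-1}kp\le eL^2 .$$

**From expectations to high probability.** By Markov's inequality, the bound on $g_L$ fails with probability $O(\ln^{-2}N)$ for each $L$. It is automatic for $L>N$, so only $O(\ln N)$ values of $L$ matter.

Each of the other three bounds fails with probability $O(L^{-\delta})$. Their total failure probability over powers of two $L\ge L_0$ is thus $O(L_0^{-\delta})$.

For a fixed $L<L_0$, each of these three statistics is an average of a function of the radius-$L$ neighbourhood of a variable, in a random graph of bounded mean degree. The neighbourhoods of two distinct variables are asymptotically independent, and their sizes have bounded moments of all orders. The variance of the average therefore tends to zero. So the three bounds hold w.h.p. for $L<L_0$, once $C$ is twice the largest constant in the expectation bounds. This choice of $C$ does not depend on $L_0$, and letting $L_0\to\infty$ completes the proof. ∎
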